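# Nonlinear Metric Subregularity and Exact Convergence Orders of Definable Averaged Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged mappings in $\mathbb R^n$ that have a fixed point and are definable in an o-minimal structure. Every orbit either converges faster than any power of $1/k$, or satisfies a nonlinear subregularity inequality *in both directions*. In the second case, the distance to the limit is comparable to $\varphi(\text{residual})$ for a definable gauge $\varphi$, and to the solution $\theta$ of $\theta=\varphi(\theta/k)$. At most $2n$ inequivalent gauges arise in this way at one fixed point, and this bound is sharp. For a semialgebraic mapping, every orbit converges either linearly or with exact order $k^{-\gamma}$, where $\gamma$ belongs to a finite set of rational numbers. At an isolated fixed point, and for gauges of index less than one, metric $\varphi$-subregularity is characterized by the rates of individual orbits.

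## 1 Introduction

Metric subregularity estimates the distance to the solution set of an equation or inclusion by the residual (cf., e.g., [1]). When no linear estimate holds, the residual is measured through a gauge $\varphi$. Kruger [2] developed this nonlinear model and gave primal and dual criteria for it in terms of slopes. Gauges other than powers occur naturally, for instance for the exponential cone [3].

A main use of these estimates is to bound the convergence rate of an iteration $x_{k+1}=Tx_k$. If $T$ is averaged and $I-T$ is Hölder subregular of order $\alpha<1$, the error is $O(k^{-\alpha/(2(1-\alpha))})$; see Li and Mordukhovich [4] and Borwein, Li and Tam [5]. Liu and Lourenço [6] obtained upper bounds for general gauges, covering definable mappings. For the proximal point method, a growth condition stronger than subregularity gives the exponent $\alpha/(1-\alpha)$; cf. [7]. In the opposite direction, a uniform form of linear convergence implies linear subregularity [8].

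These results do not determine the actual rate of a given orbit, or show that it has one. Exact rates have been computed for particular projection and proximal schemes [9, 10]. A general theory exists for gradient flows of analytic functions. It rests on the characteristic exponents of Kurdyka, Mostowski and Parusiński [11]; see also Choi and Hung [12]. That theory uses the potential, which Douglas–Rachford, primal-dual and general proximal point iterations do not have.

This article determines the rates of individual orbits without a potential or smoothness. Let $T$ be a definable averaged mapping in $\mathbb R^n$ with a fixed point. We show that each orbit either converges faster than every power of $1/k$, or satisfies
$$\|x_k-\bar x\|\asymp\varphi(\|x_k-Tx_k\|)\asymp\Theta_\varphi(k).$$
Here $\bar x$ is its limit, $\varphi$ is a definable gauge, and $\Theta_\varphi(k)$ solves $\theta=\varphi(\theta/k)$. At most $2n$ inequivalent gauges occur at $\bar x$ (Theorem 4.1). For semialgebraic $T$, this rules out rates such as $1/(k\log k)$, $k^{-\sqrt2}$ and $e^{-\sqrt k}$, as well as oscillation between two orders.

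The proof has two parts. The first is a residual estimate resembling the regularizing effect found by Bénilan and Crandall [13] for homogeneous accretive operators, with definability in place of homogeneity. The second shows that an orbit can halve its distance to the limit only when its residual passes one of finitely many critical scales. The idea of trapping a trajectory in one of finitely many regimes comes from [11]. Controlling a definable family of sets by a single definable curve goes back to Kurdyka [14]; cf. also [15].

Section 2 collects definitions and standard facts. Section 3 contains the residual estimate and converts gauges into rates. The main theorem is proved in Section 4. Section 5 gives criteria of $\varphi$-subregularity, treats the Hölder case, and provides examples.

## 2 Preliminaries

The space $\mathbb R^n$ carries an inner product, and $B_r$ is the closed ball of radius $r$ centred at $0$. For positive quantities, $f\asymp g$ means $f=O(g)$ and $g=O(f)$, while $f\ll g$ means $f/g\to0$. Sequences are compared as $k\to\infty$, and functions of $t$ as $t\downarrow0$. The letters $c,C$ denote positive constants that may change from line to line.

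Throughout, $D\subset\mathbb R^n$ is closed and convex, and $T:D\to D$ is *averaged*. This means $T=(1-\lambda)I+\lambda T_0$, where $\lambda\in(0,1)$ and $T_0:D\to\mathbb R^n$ is nonexpansive. We assume $\operatorname{Fix}T\ne\emptyset$ and set
$$F:=I-T,\qquad Q(x,y):=\langle Fx-Fy,x-y\rangle .$$
Averagedness amounts to $2\lambda Q(x,y)\ge\|Fx-Fy\|^2$. Hence, for all $x,y\in D$,
$$Q(x,y)\ge\tfrac12\|Fx-Fy\|^2,\qquad \|x-y\|^2-\|Tx-Ty\|^2\ge2(1-\lambda)Q(x,y),\tag{1}$$
$$\|T^kx-y\|\le\|x-y\|+k\|Fy\|.\tag{2}$$

The set $\operatorname{Fix}T$ is convex, and every *orbit* $x_k=T^kx_0$ converges to a fixed point $\bar x$ [16]. We write
$$r_k:=\|x_k-\bar x\|,\qquad v_k:=\|Fx_k\|.$$
Both sequences are nonincreasing, and
$$v_k\le2r_k,\qquad r_k\le2d(x_k,\operatorname{Fix}T),\qquad r_{k+1}^2\le r_k^2-(1-\lambda)v_k^2.\tag{3}$$

A *gauge* is a continuous function $\varphi$ on some interval $[0,\delta)$ with $\varphi(0)=0$ and a continuous positive derivative on $(0,\delta)$. Following [2, Sect. 5], $F$ is *metrically $\varphi$-subregular* at $(\bar x,0)$ iff, for some $\tau>0$,
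$$\tau\, d(x,F^{-1}(0))\le\varphi(\|Fx\|)\quad\text{for all }x\in D\text{ near }\bar x.$$
We call $\varphi$ an *exact gauge* of an orbit iff $r_k\asymp\varphi(v_k)$.

The *index* of $\varphi$ is
$$\overline\vartheta[\varphi]:=\limsup_{t\downarrow0}\frac{t\varphi'(t)}{\varphi(t)}.$$
The corresponding lower limit is the constant $\vartheta[\varphi]$ of [2]. Suppose $\overline\vartheta[\varphi]<q<1$. Then $\varphi(t)/t^q$ decreases near $0$. Thus $t^q=O(\varphi(t))$, and $N_\varphi(t):=\varphi(t)/t$ satisfies
$$s^{1-q}N_\varphi(st)\le N_\varphi(t)\le sN_\varphi(st)\qquad(s\ge1,\ st\text{ small}).\tag{4}$$
So $N_\varphi$ has a decreasing inverse $t_\varphi$, defined for large arguments. For each $C>0$, we have $t_\varphi(Cs)\asymp t_\varphi(s)$ as $s\to\infty$, and $\varphi(Ct)\asymp\varphi(t)$. Define
$$\Theta_\varphi(k):=k\,t_\varphi(k)=\varphi(t_\varphi(k)).$$
This is the small positive solution of $\theta=\varphi(\theta/k)$, and $\Theta_\varphi(k)\ge ck^{-q/(1-q)}$. The gauge $t^\alpha$ gives $\Theta_\varphi(k)=k^{-\alpha/(1-\alpha)}$. The gauge $1/\log(1/t)$ gives $\Theta_\varphi(k)\asymp1/\log k$.

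From now on, $T$ is *definable* in a fixed o-minimal structure on the real field; see [17]. The structure is *polynomially bounded* iff every definable function of one variable is $O(s^m)$ as $s\to\infty$, for some $m$. The semialgebraic and globally subanalytic structures are polynomially bounded. The structure $\mathbb R_{\exp}$ is not. We use the following standard facts [17, 18].

**Lemma 2.1 (Definable functions).**

(i) A definable family of nonempty sets has a definable selection.

(ii) Near $0$, a definable function on $(0,\delta)$ is $C^1$ and its derivative has constant sign, possibly zero. In particular, two positive definable functions satisfy exactly one of $f\ll g$, $f\asymp g$, $g\ll f$.

(iii) For a definable family of real functions on intervals, there is an $M$ such that each domain can be cut at $M$ or fewer points into intervals of monotonicity. Hence, in a definable family of curves, a curve with values in $B_r$ has variation at most $Cr$, where $C$ depends only on the family.

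(iv) The fibres of a definable subset of $\mathbb R^2$ over all small $t>0$ have the same finite number of connected components. Their endpoints are definable functions of $t$.

(v) If $f$ is definable and $ct\le f(t)\le C$ near $0$, then $tf'(t)/f(t)$ and $\log f(t)/\log t$ tend to the same limit $\alpha\in[0,1]$. Moreover, $f(st)/f(t)\to s^\alpha$ for each $s>0$.

(vi) In a polynomially bounded structure, every positive definable function satisfies $f(t)\sim ct^\alpha$ for some $c>0$ and $\alpha\in\mathbb R$.

Part (v) follows from (ii) and l'Hôpital's rule.

An exponent $q$ is *admissible* iff either $q\in(0,1)$ is rational, or $q=1$ and the structure is polynomially bounded.

## 3 Residual Estimates

Balls centred at a fixed point are invariant under $T$. When studying orbits converging to $\bar x$, we may therefore translate and restrict $T$ so that
$$\bar x=0,\qquad D\subset B_1 .$$
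This normalization is in force in this section, in Subsections 4.1 and 4.2, and in the subsequent proofs.

### 3.1 Triples and their dissipation

Set $\mu:=1/(32(n+1)^2)$ and $\eta:=\mu/16$. Given $v,\rho>0$, points $a_0,a_1,a_2\in D$ form a *$(v,\rho)$-triple* iff
$$\|Fa_i\|\le v,\qquad\|a_i-a_0\|\le\rho\quad(i=0,1,2),\qquad|\langle a_1-a_0,Fa_2-Fa_0\rangle|\ge\eta\rho v .$$
Such triples will appear wherever an orbit turns. With a triple we associate:

- its *dissipation* $\varepsilon:=\sum_{i<j}Q(a_i,a_j)$, and the number $\ell:=\rho^2v/\varepsilon$;
- its *centre* $z:=(a_0+a_1+a_2)/3$;
- its *shape* $\Phi:=(X_1,X_2,U_0,U_1,U_2)\in B_1^5$, where $X_i:=(a_i-a_0)/\rho$ and $U_i:=Fa_i/v$.

Shapes are compared in the maximum of the five norms. By (1), $\varepsilon\ge\eta^2v^2/2$. Thus a triple contained in $B_r$ satisfies
$$\ell\le\frac{2\rho^2}{\eta^2v},\qquad\rho\le\frac{4r}{\eta}.\tag{5}$$

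The first lemma says that the ratio $v/\rho$ cannot vary along a family of triples of nearly constant shape without dissipation.

**Lemma 3.1.** Let $\theta\in(0,1]$. For each $s\in[0,1]$, let a $(v(s),\rho(s))$-triple be given, where $v,\rho$ are $C^1$ and
$$|(\log v)'|\le1,\qquad|(\log\rho)'|\le1,\qquad|(\log v-\log\rho)'|\ge\theta .$$
If $\operatorname{Var}\Phi\le\eta\theta/144$, then, for every $s_0\in[0,1]$,
$$\inf_s\ell(s)\le C\big(\rho(s_0)+\operatorname{Var}z\big),$$
where $C$ depends only on $n$ and $\theta$.

*Proof.* Consider two triples of the family, and mark the data of the second by tildes. Put
$$\beta:=\langle a_1-a_0,F\tilde a_2-F\tilde a_0\rangle+\langle\tilde a_2-\tilde a_0,Fa_1-Fa_0\rangle .$$
Let $u$ and $\tilde u$ be the means of the vectors $Fa_i$ and $F\tilde a_i$. Direct expansion gives
$$\beta=Q(a_1,\tilde a_0)+Q(a_0,\tilde a_2)-Q(a_0,\tilde a_0)-Q(a_1,\tilde a_2),$$
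$$\sum_{i,j}Q(a_i,\tilde a_j)=\varepsilon+\tilde\varepsilon+9\langle z-\tilde z,u-\tilde u\rangle .$$
Since $Q\ge0$, the last expression bounds $|\beta|$.

Set $V_i:=U_i-U_0$. The first identity, applied to two copies of one triple, gives
$$|\langle X_1,V_2\rangle+\langle X_2,V_1\rangle|\le\varepsilon/(\rho v).$$
Let $A:=\tilde v/v$ and $B:=\tilde\rho/\rho$. Both lie in $[e^{-1},e]$. Let $\sigma$ be the distance between the two shapes. Then
$$\frac{\beta}{\rho v}=A\langle X_1,\tilde V_2\rangle+B\langle\tilde X_2,V_1\rangle .$$
Removing the tilde changes each of these inner products by at most $2\sigma$. Also, $|\langle X_1,V_2\rangle|\ge\eta$ and $\|u-\tilde u\|\le v(\sigma+|1-A|)$. Therefore
$$\eta|A-B|\le12\sigma+\frac{4\varepsilon+\tilde\varepsilon}{\rho v}+\frac9\rho\|z-\tilde z\|(\sigma+|1-A|).\tag{6}$$

Write $\ell_0:=\inf\ell$, $\rho_0:=\rho(s_0)$, $w:=\operatorname{Var}\Phi$ and $W:=\operatorname{Var}z$. We may assume $\ell_0>0$ and $W<\infty$. Split $[0,1]$ into $p$ equal parts. The endpoints of some part satisfy both $\sigma\le2w/p$ and $\|z-\tilde z\|\le2W/p$, because each inequality fails for fewer than half of the parts. For these endpoints,
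$$|A-B|\ge\frac\theta{3p},\qquad|1-A|\le\frac3p,\qquad\frac{4\varepsilon+\tilde\varepsilon}{\rho v}\le\frac{31\rho}{\ell_0}.$$
Substitute into (6) and use $24w\le\eta\theta/6$ and $\rho_0/3\le\rho\le3\rho_0$. This gives
$$\frac{\eta\theta}6\le\frac{93p\rho_0}{\ell_0}+\frac{216W}{p\rho_0}.$$
For $p:=1+\lfloor2592W/(\eta\theta\rho_0)\rfloor$, the last term is at most $\eta\theta/12$. Hence $\ell_0\le1116\,p\rho_0/(\eta\theta)$, which proves the claim. $\square$

For $r\in(0,1]$, let $L(r,v,\rho)$ be the maximum of $\ell$ over all $(v,\rho)$-triples in $B_r$, or $0$ if there are none. The maximum is attained by compactness, and $L$ is definable.

**Lemma 3.2.** For each admissible $q$, there is a $C$ such that, for all $r\in(0,1]$ and $v>0$,
$$\sum_{m\ge1}L(r,v,2^mv)\le C(r+v^q).$$

*Proof.* We first show that
$$L(r,v,\rho)\le C(r+v^q)\quad\text{for all }r,v,\rho.\tag{7}$$
If this fails, Lemma 2.1(i) gives a definable curve of parameters $r,v,\rho$ and of $(v,\rho)$-triples in $B_r$ along which $\ell/(r+v^q)\to\infty$. By (5), $\rho^2/v^{1+q}\to\infty$ while $\rho$ stays bounded. Hence $v\to0$, and we can take $v$ as the parameter of the curve.

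For small $v$, we have $v\le\rho\le4r/\eta\le4/\eta$. So Lemma 2.1(v) applies to $\rho(v)$ and $r(v)$. The index $\alpha$ of $\rho$ is less than $1$. Indeed, $\alpha\le(1+q)/2$ if $q<1$, and Lemma 2.1(vi) applies if $q=1$.

The function $\ell$ is monotone near $0$. Thus $\ell\ge\ell(v)$ on one of the intervals $[v/2,v]$ and $[v,2v]$. Write this interval as $\{a2^s:0\le s\le1\}$. For small $v$, Lemma 3.1 applies to it with $\theta=(1-\alpha)/2$, because the coordinates of $\Phi$ are bounded and monotone near $0$. The coordinates of $z$ are monotone too, so
$$\operatorname{Var}z\le n\big(r(v/2)+r(2v)\big)=O(r(v)).$$
We obtain $\ell(v)=O(r(v))$, a contradiction. This proves (7).

Now select definably a triple attaining $L(r,v,\rho)$, and set $\Phi=0$, $z=0$ if there is none. Fix $r,v$ and regard $L,\Phi,z$ as functions of $\rho$. Let $\rho_m:=2^mv$ and $J_m:=[\rho_m/2,2\rho_m]$. By Lemma 2.1(iii),
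$$\sum_m\operatorname{Var}(\Phi;J_m)\le C,\qquad\sum_m\operatorname{Var}(z;J_m)\le Cr .$$
Hence, apart from a number of indices $m$ bounded independently of $r,v$, the function $L$ is monotone on $J_m$ and $\operatorname{Var}(\Phi;J_m)\le\eta/288$.

For such an $m$ with $L(\rho_m)>0$, we have $L\ge L(\rho_m)$ on $[\rho_m/2,\rho_m]$ or on $[\rho_m,2\rho_m]$. Lemma 3.1, with constant $v$ and $\theta=1/2$, gives
$$L(\rho_m)\le C\big(\rho_m+\operatorname{Var}(z;J_m)\big).$$
Since $\rho_m\le4r/\eta$, these terms sum to at most $Cr$. The remaining terms are bounded by (7). $\square$

### 3.2 Counting the steps

The next lemma produces triples. It relies on finite dimension.

**Lemma 3.3.** Let $u_0,u_1,\ldots\in B_1$, with $\|u_0\|>1/2$ and $m_h:=\frac1h\sum_{j<h}u_j\to0$. Then there are integers $h\ge1$ and $1\le g\le h+1$ such that $|\langle m_h,m_g-u_0\rangle|\ge\mu$.

*Proof.* Suppose not. Let $m(t)$, $t\ge1$, be the piecewise linear interpolation of $(m_h)$. Then $|\langle m(t),m(s)-u_0\rangle|<\mu$ for $s\le t$. Hence
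$$|\langle m(t),m(s)-m(s')\rangle|<2\mu\qquad(s,s'\le t).\tag{8}$$
Set $\delta:=4(n+1)\mu=1/(8(n+1))$. By continuity, there are $t_0<\dots<t_{n+1}$ with $\|m(t_i)\|^2=1/4-i\delta$. Let $d_i:=m(t_{i-1})-m(t_i)$ for $1\le i\le n+1$. By (8),
$$\|d_i\|^2=\delta-2\langle m(t_i),d_i\rangle>4n\mu,\qquad|\langle d_i,d_j\rangle|<4\mu\quad(i\ne j).$$
The Gram matrix of these $n+1$ vectors is strictly diagonally dominant, so they are linearly independent. This is impossible in $\mathbb R^n$. $\square$

**Proposition 3.1 (Residual estimate).** For each admissible $q$, there is a $C_0$ such that, for all $x\in D$ and $w>0$,
$$\#\{k\ge0:\|FT^kx\|>w\}\le C_0\,\frac{\max\{\|x\|,w^q\}}{w}.$$

*Proof.* Let $r:=\|x\|>0$ and $v>0$. Consider an orbit $(x_k)$ in $B_r$ with $\|Fx_0\|\le v$. We claim that
$$\#\{k:\|Fx_k\|>v/2\}\le C(r+v^q)/v.\tag{9}$$

For $P=2^m$, $m\ge1$, set $L_P:=L(r,v,Pv)$ and
$$W_P(k):=\sum_{i=1}^P\frac{Q(x_k,x_{k+i})}{i}.$$
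The second inequality in (1) telescopes in $k$, and $\|x_0-x_i\|\le iv$. Hence
$$\sum_{k\ge0}W_P(k)\le\frac{P^2v^2}{2(1-\lambda)}.\tag{10}$$

Fix a $k$ with $\|Fx_k\|>v/2$. Lemma 3.3, applied to $u_j=Fx_{k+j}/v$, gives $g\le h+1$ with
$$|\langle x_{k+h}-x_k,b\rangle|\ge\mu hv^2,\qquad b:=\frac1g\sum_{j<g}(Fx_{k+j}-Fx_k).$$
There are more than $\mu h/4$ integers $l\in[h,h+\mu h/4]$. Since $\|b\|\le2v$, each satisfies $|\langle x_{k+l}-x_k,b\rangle|\ge\mu hv^2/2$. For such an $l$, the numbers
$$|\langle x_{k+l}-x_k,Fx_{k+j}-Fx_k\rangle|,\qquad0\le j<g,$$
are at most $4hv^2$ and have mean at least $\mu hv^2/2$. So at least $\mu g/16$ of them are at least $\mu hv^2/4$.

Choose $P$ with $2h\le P<4h$. We have found at least $\eta^2Pg$ pairs $(j,l)$ for which $(x_k,x_{k+l},x_{k+j})$ is a $(v,Pv)$-triple. Each has dissipation at least $P^2v^3/L_P$. On the other hand, $j<g$ and $j\le l\le P$, so their dissipations sum to at most
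$$2Pg\,W_P(k)+P\sum_{j<g}W_P(k+j).$$
It follows that, for $g'=1$ or $g'=g$, the mean of $W_P$ over the window $\{k,\dots,k+g'-1\}$ is at least $\eta^2P^2v^3/(3L_P)$.

Consider all indices $k$ that lead to the same $P$. Take the window of the smallest one, then the window of the smallest one not yet covered, and so on. These windows are disjoint and cover all the indices considered. By (10), there are at most $3L_P/(2(1-\lambda)\eta^2v)$ such indices. Summing over $P$ and using Lemma 3.2 proves (9).

Finally, apply (9) with $v=2^jw$, $j\ge1$, starting from the first iterate of $x$ whose residual is at most $v$. Only the values $v<4r$ contribute. If $q<1$, the bounds form two convergent geometric series. If $q=1$, use $r+v\le5r$ first. $\square$

*Remark 3.1.* The constant $C_0$ depends on $T$. Over all firmly nonexpansive mappings, the worst-case residual at step $k$ has order $k^{-1/2}$, already in the plane [19].

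### 3.3 From gauges to rates

**Proposition 3.2.** Let $\varphi$ be a gauge with $\overline\vartheta[\varphi]<1$, and let an orbit converge to $0$.

(i) If $r_k=O(\varphi(v_k))$, then $r_k=O(\Theta_\varphi(k))$.

(ii) If $r_k\asymp\varphi(v_k)$, then $r_k\asymp\Theta_\varphi(k)$.

*Proof.* (i) We may assume that all $v_k$ are positive. Fix a rational $q\in(\overline\vartheta[\varphi],1)$. For small $v$, the first iterate with residual at most $v$ has norm $O(\varphi(v))$. By Proposition 3.1, at most $CN_\varphi(v)$ indices satisfy $v/2<v_k\le v$. Summing over dyadic values of $v$ and using (4), we get $k\le CN_\varphi(v_k)$ for large $k$. Hence $v_k=O(t_\varphi(k))$ and $r_k=O(\Theta_\varphi(k))$.

(ii) Here $v_k=o(r_k)$, so $r_{k+1}/r_k\to1$. For large $k$, let $a\le k$ be the first index with $r_a\le4r_k$. Then $a$ is large and $r_a\ge r_{a-1}/2>2r_k$. Consequently,
$$r_a/2\le r_a-r_k\le kv_a .$$
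This gives $N_\varphi(v_a)\le Ck$, that is, $v_a\ge t_\varphi(Ck)$. Thus $r_k\ge r_a/4\ge c\varphi(v_a)\ge c\,\Theta_\varphi(k)$. The upper bound is part (i). $\square$

## 4 Exact Gauges

### 4.1 Critical pairs

Consider the compact sets
$$S(v,r):=\{x\in D:\|x\|\le r,\ \|Fx\|\le v\}.$$
Each contains $0$. Let $\kappa\in(0,1)$. A pair $(v,r)$ with $0<v\le2r\le2$ is *$\kappa$-critical* iff there is an $x\in S(v,r)$ such that
$$\|y-2x\|>\kappa r\quad\text{for all }y\in D\text{ with }\|Fy\|\le\kappa v.\tag{11}$$
Thus, at a noncritical pair, every point of $S(v,r)$ can be approximately doubled to a point with residual much smaller than $v$.

**Lemma 4.1 (Critical gauges).** Let $\kappa=2^{-\nu}$, where $\nu$ is a positive integer. There are $K\ge1$, $\delta_0>0$ and a finite, possibly empty, list of definable gauges $\chi_1\ll\dots\ll\chi_p$ with the following property. Every $\kappa$-critical pair $(v,r)$ with $r\le\delta_0$ satisfies, for some $i$,
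$$K^{-1}\chi_i(v)\le r\le K\chi_i(v).\tag{12}$$
Near $0$, the graph of each $\chi_i$ lies in the boundary of the set of $\kappa$-critical pairs.

*Proof.* For each critical pair, select definably a point $x\in S(v,r)$ satisfying (11), and put $e(v,r):=x/r\in B_1$. Put $e:=0$ at all other pairs. If $(v,r)$ and $(\kappa v,2r)$ are both critical, then (11) gives
$$\|e(\kappa v,2r)-e(v,r)\|>\kappa/2 .$$
The curves $s\mapsto e(s^{-\nu}v,sr)$, $s\ge1$, form a definable family, so their variations are uniformly bounded. Hence there is a $J$ such that the pairs
$$(\kappa^jv,2^jr),\qquad0\le j\le J,\tag{13}$$
are never all critical.

By Lemma 2.1(iv), for small $v$ the set of $r$ with $(v,r)$ critical has a fixed number of components. Let $a(v)\le b(v)$ be the endpoints of one of them. They lie in $[v/2,1]$. Suppose $a\ll b$, and take $r=\sqrt{a(v)b(v)}$. By Lemma 2.1(v), for small $v$,
$$a(\kappa^jv)<2^jr<b(\kappa^jv)\qquad(0\le j\le J).$$
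Then all the pairs (13) are critical, a contradiction. Hence $a\asymp b$.

Components for which $a$ has a positive limit contain no pairs with sufficiently small $r$. For the other components, $a$ is a gauge. Keep one such gauge from each equivalence class. $\square$

### 4.2 Orbits and critical gauges

An orbit cannot halve its norm without meeting a critical pair.

**Lemma 4.2.** For each admissible $q$, there is a $\kappa=2^{-\nu}$ with the following property. Suppose an orbit satisfies
$$r:=\|x_0\|>0,\qquad v_0^q\le r,\qquad v_b>0,\qquad\|x_{b+1}\|<r/2$$
for some index $b$. Then $(w,r)$ is $\kappa$-critical for some $w\in[v_b,v_0]$.

*Proof.* Set
$$\Delta(v,r):=\max_{x\in S(v,r)}d\big(x,S(v/2,r)\big),$$
and select definably a maximizer $\xi(v,r)$. Then $\Delta(v,r)\le\|\xi(v,r)-\xi(v/2,r)\|$. By Lemma 2.1(iii), there is a $C_1$, independent of $v$ and $r$, such that
$$\sum_{j\ge0}\Delta(2^{-j}v,r)\le C_1r.\tag{14}$$
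With $C_0$ from Proposition 3.1, choose
$$\sigma:=\frac1{10(C_1+1)},\qquad\kappa=2^{-\nu}\le\frac{\sigma^2}{2C_0+2}.$$

Suppose that no pair $(w,r)$ with $w\in[v_b,v_0]$ is critical. Let $w_j:=2^{-j}v_0$ and $\Delta_j:=\Delta(w_j,r)$. Define $J$ by $w_{J+1}<v_b\le w_J$. Let $k_j$ be the first index at which the residual is at most $w_j$. Then $k_0=0$ and $k_{J+1}\ge b+1$. Since $w_j^q\le r$, Proposition 3.1 gives $k_j\le C_0r/w_j$.

Divide $\{0,\dots,J\}$ into consecutive blocks $\{i,\dots,j\}$. End a block as soon as $\Delta_i+\dots+\Delta_j>\sigma r$, or when $j=J$. Every block then satisfies $\Delta_i+\dots+\Delta_{j-1}\le\sigma r$. By (14), there are at most $C_1/\sigma+1$ blocks.

Consider a block for which $x:=x_{k_i}$ has norm at least $r/2$. Since $x\in S(w_i,r)$, there is an $x'\in S(w_j,r)$ with $\|x-x'\|\le\sigma r$. In particular, $\|x'\|\ge r/4$. Since $(w_j,r)$ is not critical, there is a $y\in D$ with
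$$\|Fy\|\le\kappa w_j,\qquad\|y-2x'\|\le\kappa r .$$
Using (2) and $k_{j+1}-k_i\le2C_0r/w_j$, we get
$$\|x_{k_{j+1}}\|\ge\|y\|-\|x-y\|-2C_0\kappa r\ge2\|x'\|-\|2x'-x\|-\sigma^2r .$$
The parallelogram law gives
$$\|x\|+\|2x'-x\|\le2\sqrt{\|x'\|^2+\|x-x'\|^2}\le2\|x'\|+4\sigma^2r .$$
Hence $\|x_{k_{j+1}}\|\ge\|x_{k_i}\|-5\sigma^2r$.

The loss in one block is quadratic in $\sigma$, and $5\sigma^2(C_1/\sigma+1)\le1/2$. By induction over the blocks, $\|x_{k_{J+1}}\|\ge r/2$. This contradicts $\|x_{k_{J+1}}\|\le\|x_{b+1}\|<r/2$. $\square$

For an admissible $q$, fix $\kappa$ as in Lemma 4.2. Let $K,\delta_0,\chi_1,\dots,\chi_p$ be given by Lemma 4.1.

**Proposition 4.1 (Trapping).** Let $\psi$ be a definable gauge with $\psi(t)\ge t^q$ near $0$. There are $M,\delta>0$ with the following property. If an orbit converges to $0$ and
$$0<r_a\le\delta,\qquad r_a\ge M\psi(v_a)\tag{15}$$
for some index $a$, then some $\chi_i$ with $\psi\ll\chi_i$ is an exact gauge of this orbit.

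*Proof.* Call $i$ *slow* iff $\psi\ll\chi_i$. For the other indices, $\chi_i=O(\psi)$. Choose $M\ge4$, and then $\delta\le\min\{\delta_0,1/2\}$, so that the following hold on $(0,2\delta]$:

- all these gauges are increasing, and $\psi(t)\ge t^q$;
- $K\chi_i<M\psi$ if $i$ is not slow;
- $\chi_i\ge4KM\psi$ if $i$ is slow;
- $\chi_{i+1}>4K^2\chi_i$ for $i<p$.

Let $a$ satisfy (15). Then $v_a^q\le r_a$ and $v_a\le r_a/4$. Let $a'$ be the first index with $r_{a'}<r_a/2$. Then $r_{a'}\ge r_a/4$. By Lemmas 4.2 and 4.1, there are $w\in[v_{a'-1},v_a]$ and $i$ such that
$$K^{-1}\chi_i(w)\le r_a\le K\chi_i(w).$$
Since $K\chi_i(w)\ge r_a\ge M\psi(w)$, the index $i$ is slow. Therefore
$$r_{a'}\ge\frac{\chi_i(w)}{4K}\ge M\psi(w)\ge M\psi(v_{a'}).$$
So $a'$ satisfies (15) too.

Repeating this step gives infinite sequences $a_l$, $w_l$, $i_l$ with
$$r_{a_l}/4\le r_{a_{l+1}}<r_{a_l}/2,\qquad w_{l+1}\le w_l .$$
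They satisfy
$$\chi_{i_{l+1}}(w_l)\ge\chi_{i_{l+1}}(w_{l+1})\ge\frac{r_{a_{l+1}}}K\ge\frac{\chi_{i_l}(w_l)}{4K^2}.$$
By the separation of the gauges, $i_{l+1}\ge i_l$. Hence $i_l$ equals some fixed slow $i$ for all large $l$.

If $l\ge1$ and $a_l\le k<a_{l+1}$, then $w_{l+1}\le v_k\le w_{l-1}$. For large $l$, the numbers $r_k$, $\chi_i(w_{l-1})$ and $\chi_i(w_{l+1})$ are all within a factor $4K$ of $r_{a_l}$. Thus $r_k\asymp\chi_i(v_k)$. $\square$

### 4.3 The subregularity spectrum

**Theorem 4.1.** Let $D\subset\mathbb R^n$ be closed and convex, let $T:D\to D$ be averaged and definable in an o-minimal structure, and let $\bar x\in\operatorname{Fix}T$. There are definable gauges
$$\varphi_1\ll\dots\ll\varphi_m,\qquad0\le m\le2n,\qquad\overline\vartheta[\varphi_i]<1,$$
such that every orbit converging to $\bar x$ satisfies exactly one of the following:

(a) $\|x_k-\bar x\|=O(k^{-N})$ for every $N>0$;

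(b) for exactly one $i$,
$$\|x_k-\bar x\|\asymp\varphi_i(\|x_k-Tx_k\|)\asymp\Theta_{\varphi_i}(k).$$

Each $\varphi_i$ occurs for some orbit. If the structure is polynomially bounded, then in case (a) there is a $\beta<1$ such that $\|x_{k+1}-\bar x\|\le\beta\|x_k-\bar x\|$ for all large $k$.

*Proof.* **The alternative.** Suppose first that $r_k=O(v_k^q)$ for every admissible $q$. Proposition 3.2(i) gives $r_k=O(k^{-q/(1-q)})$ for all rational $q<1$, which is (a). If $q=1$ is admissible, (3) gives linear convergence.

Otherwise, the orbit does not terminate and $r_k/v_k^q$ is unbounded for some admissible $q$. Proposition 4.1 with $\psi(t)=t^q$ provides a definable exact gauge $\varphi$ with $t^q\ll\varphi$. By Lemma 2.1(v) and (vi), $\overline\vartheta[\varphi]<1$. Proposition 3.2(ii) gives $r_k\asymp\Theta_\varphi(k)$. This excludes (a), since $\Theta_\varphi$ is bounded below by a power of $1/k$. By Lemma 2.1(ii), a definable exact gauge of an orbit is unique up to equivalence.

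**The number of gauges.** Suppose that $m$ orbits converging to $0$ have definable exact gauges $\varphi_1\ll\dots\ll\varphi_m$ of index less than $1$. Fix a rational $q<1$ exceeding all these indices, and fix $\Lambda>1$. Along each orbit, $r_{k+1}/r_k\to1$. So we can choose a point $y_i=y_i(s)$ of the $i$th orbit with $\|y_i\|/s\to\Lambda^i$ as $s\downarrow0$.

Let $i<j$ and $\epsilon>0$, and set $w:=\varphi_i^{-1}(\epsilon s)$. Then $w^q=O(s)$. By Proposition 3.1, there is a $k=O(s/w)$ with $\|FT^ky_i\|\le w$. Hence $\|T^ky_i\|\le C\epsilon s$, where $C$ does not depend on $\epsilon$. On the other hand, as $s\downarrow0$,
$$\varphi_j(\|Fy_j\|)=O(s)=O(\varphi_i(w))=o(\varphi_j(w)).$$
Since $\varphi_j(ct)\asymp\varphi_j(t)$ for each $c>0$, it follows that $\|Fy_j\|=o(w)$. Thus $k\|Fy_j\|=o(s)$, and (2) gives
$$\|y_j\|-C\epsilon s\le\|T^ky_i-y_j\|\le\|y_i-y_j\|+o(s).$$

Pass to a sequence $s\downarrow0$ along which every $y_i/s$ has a limit $Y_i$. Since $\epsilon$ is arbitrary, $\|Y_j\|\le\|Y_i-Y_j\|$ for $i<j$. This means $2\langle Y_i,Y_j\rangle\le\|Y_i\|^2$, so
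$$\Big\langle\frac{Y_i}{\|Y_i\|},\frac{Y_j}{\|Y_j\|}\Big\rangle\le\frac1{2\Lambda}.$$
Letting $\Lambda\to\infty$ along a subsequence, we obtain $m$ unit vectors with pairwise nonpositive inner products. Such a family in $\mathbb R^n$ has at most $2n$ members [20].

It remains to take one gauge from each equivalence class that occurs. $\square$

We call $\{\varphi_1,\dots,\varphi_m\}$, understood up to equivalence, the *subregularity spectrum* of $T$ at $\bar x$. The constants in (b) may depend on the orbit.

## 5 Criteria and Examples

### 5.1 Criteria of metric $\varphi$-subregularity

Suppose $\bar x$ is an isolated fixed point and $D\ne\{\bar x\}$. Then $\bar x$ is the only fixed point. Set
$$\varphi^*(t):=\max\{\|x-\bar x\|:x\in D,\ \|x-\bar x\|\le1,\ \|Fx\|\le t\}.$$
This function is definable, tends to $0$ by compactness, and is at least $t/2$ for small $t$. So it is a gauge. It is the best one: $F$ is metrically $\varphi$-subregular at $(\bar x,0)$ iff $\varphi^*=O(\varphi)$.

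**Theorem 5.1.** In the setting of Theorem 4.1, let $\bar x$ be an isolated fixed point, $D\ne\{\bar x\}$, and $\overline\vartheta[\varphi^*]<1$. Then $\varphi^*$ is the largest gauge in the spectrum. It is an exact gauge of all orbits starting in some nonempty relatively open subset of $D$.

*Proof.* Take a rational $q\in(\overline\vartheta[\varphi^*],1)$ and the corresponding critical gauges $\chi_i$. Let $\psi$ be the sum of $t^q$ and of all those $\chi_i$ that satisfy $\chi_i\ll\varphi^*$. Then $\psi\ll\varphi^*$.

With $M,\delta$ from Proposition 4.1, consider the relatively open set
$$\{x\in D:M\psi(\|Fx\|)<\|x\|<\delta\}.$$
It contains the maximizers defining $\varphi^*(t)$ for all small $t$. An orbit starting in this set has an exact gauge $\chi_i$ with $\psi\ll\chi_i$. By the definition of $\psi$, this forces $\varphi^*=O(\chi_i)$.

Every orbit satisfies $r_k\le\varphi^*(v_k)$ for large $k$. Hence $\varphi^*$ is an exact gauge of the orbits above, and no gauge in the spectrum is larger. $\square$

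**Corollary 5.1 (Qualitative criteria).** In the setting of Theorem 4.1, let $\varphi$ be a gauge, not necessarily definable, with $\overline\vartheta[\varphi]<1$. Consider the following conditions:

(a) $F$ is metrically $\varphi$-subregular at $(\bar x,0)$;

(b) every orbit converging to $\bar x$ satisfies $\|x_k-\bar x\|=O(\Theta_\varphi(k))$;

(c) $\varphi_i=O(\varphi)$ for every gauge $\varphi_i$ in the spectrum at $\bar x$.

Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c). If $\bar x$ is an isolated fixed point, all three conditions are equivalent.

*Proof.* The implication (a) $\Rightarrow$ (b) follows from (3) and Proposition 3.2(i). The implication (c) $\Rightarrow$ (b) follows from Theorem 4.1 and Proposition 3.2(i).

If (b) holds, then $\Theta_{\varphi_i}=O(\Theta_\varphi)$. So there is a $C\ge1$ such that $t:=t_{\varphi_i}(s)\le Ct_\varphi(s)$ for all large real $s$. By (4), $N_\varphi(t)\ge s/C=N_{\varphi_i}(t)/C$. This is (c).

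Let $\bar x$ be isolated and let (c) hold. The case $D=\{\bar x\}$ is trivial. If $\overline\vartheta[\varphi^*]<1$, Theorem 5.1 gives $\varphi^*=O(\varphi)$. Otherwise, Lemma 2.1(v) gives $\varphi^*(t)=O(t^q)$ for every $q<1$, and again $\varphi^*=O(\varphi)$. $\square$

*Remark 5.1.* Condition (b) requires no uniformity in the starting point. For a gauge of index less than one, each sufficient slope or coderivative criterion of [2, Sect. 5] implies (b). For $\varphi(t)=t^\alpha$ with $\alpha<1$, the resulting exponent $\alpha/(1-\alpha)$ is twice the one obtained in [5] without definability.

### 5.2 The Hölder case

**Corollary 5.2 (Exact orders).** Let $T:D\to D$ be averaged, have a fixed point, and be definable in a polynomially bounded structure.

(i) Every orbit either converges at least linearly, or satisfies
$$\|x_k-\bar x\|\asymp k^{-\gamma},\qquad\|x_{k+1}-x_k\|\asymp k^{-\gamma-1}$$
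for some $\gamma>0$. At most $2n$ values of $\gamma$ occur at a given limit $\bar x$.

(ii) If $T$ is semialgebraic, the values of $\gamma$ over all orbits form a finite set of rational numbers.

(iii) If $\bar x$ is an isolated fixed point, then $F$ is linearly metrically subregular at $(\bar x,0)$ iff every orbit converges at least linearly.

*Proof.* (i) By Lemma 2.1(vi), each gauge in the spectrum is equivalent to $t^\alpha$ with $0<\alpha<1$. Apply Theorem 4.1 and set $\gamma=\alpha/(1-\alpha)$.

(ii) The sets of $\kappa$-critical pairs, parametrized by $\bar x$ and $\kappa$, form a semialgebraic family. It is described by sign conditions on polynomials of degree at most some $d$. For fixed parameters, each boundary point is a zero of one of these polynomials that is not identically zero in $(v,r)$.

Every gauge in the spectrum is equivalent to a critical gauge $\chi(t)\sim ct^\alpha$. By Lemma 4.1, $P(t,\chi(t))=0$ for small $t$ and some nonzero polynomial $P$ of degree at most $d$. Two different monomials of $P$ must then have the same order in $t$. So $\alpha$ is a ratio of integers not exceeding $d$ in absolute value.

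(iii) Linear subregularity gives linear convergence by (3). If it fails, then $t\ll\varphi^*$. Hence $\overline\vartheta[\varphi^*]<1$, and Theorem 5.1 provides an orbit converging sublinearly. $\square$

*Remark 5.2.* Resolvents of maximal monotone operators, compositions of projections onto closed convex sets, and Douglas–Rachford operators are averaged [16]. They are semialgebraic whenever their data are. In particular, Corollary 5.2 applies to the Douglas–Rachford iteration for any semidefinite program for which the iteration has a fixed point. Strict complementarity is not required. Problems over the exponential cone are covered by Theorem 4.1 in $\mathbb R_{\exp}$.

### 5.3 Examples

*Example 5.1 (The bound $2n$ is sharp).* Let $\varphi_1\ll\dots\ll\varphi_{2n}$ be any definable gauges of index less than $1$. On $D=[-\delta,\delta]^n$, set $Fx=(f_1(x^1),\dots,f_n(x^n))$, where
$$f_j(s):=\begin{cases}\varphi_{2j-1}^{-1}(s)&\text{if }s\ge0,\\-\varphi_{2j}^{-1}(-s)&\text{if }s\le0.\end{cases}$$
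Since $\varphi_i'(t)\to\infty$, we have $0\le f_j'\le1/2$ for small $\delta$. Hence $T=I-F$ is a firmly nonexpansive self-mapping of $D$. The orbits on the $2n$ coordinate half-axes satisfy $r_k=\varphi_i(v_k)$, one gauge for each half-axis.

*Example 5.2 (There need not be an asymptotic constant).* Identify $\mathbb R^2$ with $\mathbb C$, and let
$$F(z):=\big((1+\mathrm i\epsilon)|z|^2+\epsilon\operatorname{Re}z^2\big)z .$$
For small $\epsilon>0$, we have $\langle F'(z)h,h\rangle\ge|z|^2|h|^2/2$ and $|F'(z)h|\le4|z|^2|h|$. So $\langle F'(z)h,h\rangle\ge|F'(z)h|^2$ on the disc $|z|\le1/6$. Integration along segments shows that the polynomial mapping $T=I-F$ is firmly nonexpansive there.

A nonzero orbit $z_k=r_ke^{\mathrm i\theta_k}$ satisfies
$$r_{k+1}^{-2}-r_k^{-2}=2(1+\epsilon\cos2\theta_k)+o(1),\qquad\theta_{k+1}-\theta_k\sim-\epsilon r_k^2 .$$
Thus $r_k\asymp k^{-1/2}$, and $\theta_k\to-\infty$ in steps of size $O(1/k)$.

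Suppose $r_k^{-2}/k\to a$. Average the first relation over $[k,(1+\delta)k]$, along indices with $\cos2\theta_k\to\pm1$. This gives $a=2(1\pm\epsilon)+O(\delta)$ for both signs, which is impossible for small $\delta$. So $\sqrt k\,r_k$ has no limit. The directions $z_k/|z_k|$ have no limit either, in contrast with analytic gradient flows [11].

*Example 5.3 (Gauges of index one).* Let $\omega(r):=1/\log(1/r)$ for $0<r\le1/e$, with $\omega(0):=0$ and $\omega(r):=1$ for $r\ge1/e$. Writing $\omega=\omega(|z|)$, define on $\mathbb C$
$$A_1z:=\omega z,\qquad A_2z:=(\omega^2+\mathrm i\omega)z .$$
Both mappings are continuous, monotone and definable in $\mathbb R_{\exp}$. For $A_2$ and $0<|z|<1/e$, the symmetric part of the Jacobian in the polar frame is
$$\begin{pmatrix}\omega^2+2\omega^3&\omega^2/2\\ \omega^2/2&\omega^2\end{pmatrix},$$
which is positive definite.

Nonzero orbits of both resolvents $(I+A_j)^{-1}$ satisfy $v_k\sim r_k\omega(r_k)$. So they share the exact gauge $t\log(1/t)$. However, the increments of $s_k:=\log(1/r_k)$ are asymptotic to $1/s_k$ for $A_1$ and to $3/(2s_k^2)$ for $A_2$. Hence
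$$s_k\sim(2k)^{1/2}\qquad\text{and}\qquad s_k\sim(9k/2)^{1/3},$$
respectively. Thus case (a) of Theorem 4.1 need not mean linear convergence, and an exact gauge of index one does not determine the rate.

*Remark 5.3.* Definability cannot be dropped, even for $n=1$. Every positive convex sequence decreasing to $0$ is an orbit of the firmly nonexpansive mapping obtained by linear interpolation. Such a sequence can oscillate between two different powers of $1/k$.

## 6 Conclusions

For definable averaged mappings in Euclidean space, every convergent orbit that is not faster than all powers of $1/k$ has an exact subregularity gauge. This gauge determines its rate up to constant factors, and at most $2n$ such gauges occur at one limit. At an isolated fixed point, the best subregularity gauge is attained by orbits whenever its index is less than one.

Two questions are not settled here. One is the classification of rates in case (a) for structures that are not polynomially bounded. The other is the dynamical characterization of $\varphi$-subregularity at nonisolated fixed points.
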